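# A Short Proof of the Corrected Limit Theorem for the Squared-Residual OPG Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu and Zhu (2009) estimate the central variance subspace by applying the outer product gradient (OPG) method to squared residuals. Their main theorem gives a normal limit for $\sqrt n h_w(\Delta_{en}-\Delta_e)$, where $\Delta_{en}$ is the resulting matrix and $h_w$ its bandwidth. We show that the theorem is false under its printed conditions, and we give a short proof of a corrected version for the same estimator. We add two undersmoothing conditions, neither of which can be dropped, and two conditions that keep the local fits and the kernel denominator nondegenerate. The limit then has variance zero, as does the published formula once its moment vector is made conformable. The proof splits the squared residuals into the variance function, a vector with bounded conditional second-moment matrix, and a remainder that is small in absolute sum.

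*Key words and phrases:* Central variance subspace, dimension reduction, heteroscedasticity, local polynomial fitting, outer product gradient.

## 1. Introduction

The regression of a response $Y$ on a $p$-vector $X$ often involves only a few linear combinations of $X$. Those entering $\phi(X)=E(Y|X)$ span the *central mean subspace* (CMS, Cook and Li (2002)). Those entering $\sigma^2(X)=\mathrm{Var}(Y|X)$ span the *central variance subspace* (CVS), introduced by Zhu and Zhu (2009), hereafter ZZ.

ZZ estimate the CMS by the OPG method of Xia, Tong, Li and Zhu (2002), select its dimension by a BIC, and remove the mean with a kernel smoother. A second OPG step, applied to the squared residuals, gives an estimator $\Delta_{en}$ of $\Delta_e=E[\nabla\sigma^2(X)\nabla\sigma^2(X)^T]$. Their main result, Theorem 6, asserts under conditions C1–C10 that

$$\sqrt n\,h_w(\Delta_{en}-\Delta_e)\xrightarrow{d}H_{OPG},\tag{1.1}$$

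a centered normal matrix. Their Theorem 2 is the analogue for the mean.

This statement needs two corrections. First, the limit is degenerate (Remark 1). Second, C1–C10 do not control the bias of either smoother, and Section 5 gives two models that satisfy them in which the left side of (1.1) is unbounded in probability. So the printed theorem cannot be proved.

We prove (1.1), with $H_{OPG}=0$, after adding conditions (B1)–(B4) of the Appendix. The examples show that neither (B3) nor (B4) can be omitted. Conditions (B1) and (B2) justify the matrix inversions and the division in the estimator, and we do not claim that they are the weakest possible. The estimator itself is unchanged, with no trimming or sample splitting. We allow an estimated dimension, repeated eigenvalues, a signed kernel in the mean step, and errors with only four moments.

The proof has two parts. Given the predictors, the OPG matrix is insensitive to any perturbation of the responses that has a bounded second-moment matrix, or that has absolute sum $o_p(\sqrt n)$. The squared residuals differ from $\sigma^2$ by one perturbation of each kind. Since the first part does not require independence, it serves both OPG steps. There is no need for U-statistic projections, for higher-order expansions of the local design matrices, or for an asymptotic expansion of the estimated directions. The only earlier proof known to us is in the online supplement to ZZ. We have not been able to consult it, so we make no line-by-line comparison, and we use no result of ZZ.

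Several ingredients are familiar. Conditioning on the design follows Ruppert and Wand (1994), and the support condition follows Audibert and Tsybakov (2007). The gain from averaging derivative estimates underlies Härdle and Stoker (1989), Samarov (1993), and Li, Lu and Ullah (2003); Yu (2014) shows how a boundary limits it. That the error in the mean affects squared residuals only to second order goes back to Hall and Carroll (1989) and Fan and Yao (1998). Lemma 2 is a simple maximal inequality of the type treated by de la Peña and Giné (1999), proved by the standard device of Sobolev embedding. Luo, Li and Yin (2014) derive the efficient score for the CVS, which leads to a different estimator.

Section 2 fixes notation. Sections 3 and 4 treat the CMS and the CVS, and Section 5 contains the examples. The conditions and proofs are in the Appendix.

## 2. The Candidate Matrices

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d., and let $X$ have density $f$ and support $\mathcal T$. Put $e_i=Y_i-\phi(X_i)$ and $\mathcal X=(X_1,\ldots,X_n)$. We write $h$, $\ell$ and $q$ for ZZ's $h_w$, $h_l$ and $d_M$, and set

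$$\eta=(\sqrt n\,h)^{-1},\qquad \|y\|_n^2=n^{-1}\sum_j|y_j|^2 .$$

Positive constants $c$ and $C$ do not depend on $n$. A function $g$ is identified with the vector $(g(X_i))_{i\le n}$. We call $g$ *$s$-smooth with constant $L$* if it has a $C^{s-1}$ extension to $\mathbb R^p$ whose Taylor polynomial of degree $s-1$ at $x$ is within $L|x'-x|^s$ of $g(x')$, for all $x,x'\in\mathcal T$.

Let $z(u)$ list the monomials of degree at most $r$, beginning with 1, and let $v_1$ select the $p$ linear entries. The local polynomial fit to responses $y\in\mathbb R^n$, with kernel $K_w$, has slope $(Dy)_j=\sum_iw_{ji}y_i$ at $X_j$, where

$$w_{ji}=\frac{v_1\hat S(X_j)^{-1}}{nh^{p+1}}(zK_w)\Big(\frac{X_i-X_j}{h}\Big),\qquad
\hat S(x)=\frac1{nh^p}\sum_i(zz^TK_w)\Big(\frac{X_i-x}{h}\Big).$$

The OPG matrix is $M(y)=n^{-1}\sum_j(Dy)_j(Dy)_j^T$. In particular, $\Delta_n=M(Y_1,\ldots,Y_n)$ estimates $\Delta=E[\nabla\phi(X)\nabla\phi(X)^T]$.

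The vector $\int zK_w$ is the first column of $S=\int zz^TK_w$. Hence

$$v_1S^{-1}\int zK_w=0.\tag{2.1}$$

**Remark 1.** Each term of ZZ's limits $H_0$ and $H_{OPG}$ contains the factor $v_1S_r^{-1}(\mu_1,\ldots,\mu_r)^T$ or its transpose. Here $S_r$ is our $S$, and the $\mu_j$ are the moments of $K_w$. As printed, the vector is one entry too short. Restoring $\mu_0$ turns the factor into (2.1), so both limiting variances vanish. Our proofs do not depend on this reading. Since weak limits are unique, any reading that gives a nonzero variance in Example 1 makes (1.1) false there.

## 3. Estimation of the CMS

### 3.1. Stability of the outer product gradient matrix

**Definition 3.1.** A random vector $\xi\in\mathbb R^n$ is a *noise vector* if $E[(\sum_ic_i\xi_i)^2|\mathcal X]\le C\sum_ic_i^2$ for all $\mathcal X$-measurable $c_1,\ldots,c_n$.

The entries of a noise vector need not be independent or centered.

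**Lemma 1.** *Assume* (A1) *and* (B1). *The following hold on an $\mathcal X$-measurable event whose probability tends to one.*

(a) *If $g$ is $s$-smooth with constant $L$ and $2\le s\le r+1$, then $\max_j|(Dg)_j-\nabla g(X_j)|\le CLh^{s-1}$.*

(b) *For a noise vector $\xi$ and any $\rho\in\mathbb R^n$,*

$$E(\|D\xi\|_n^2\,|\,\mathcal X)\le\frac{C}{nh^{p+2}},\qquad \|D\rho\|_n\le \frac{C}{nh^{1+p/2}}\sum_i|\rho_i|.$$

(c) *For a fixed $C^1$ function $g$, the matrices $a_i=h\sum_jw_{ji}\nabla g(X_j)^T$ satisfy $\max_i|a_i|\le C$ and $\|a\|_n=o_p(1)$.*

**Theorem 1.** *Assume* (A1) *and* (B1). *Let $g$ be $s$-smooth, where $2\le s\le r+1$ and $\sqrt nh^s\to0$. If $y_i=g(X_i)+\xi_i+\rho_i$, where $\xi$ is a noise vector and $\sum_i|\rho_i|=o_p(\sqrt n)$, then*

$$M(y)=E[\nabla g(X)\nabla g(X)^T]+o_p(\eta).$$

Taking $g=\phi$, $\xi=e$ and $\rho=0$ gives the corrected Theorem 2 of ZZ: under (A1), (A2) and (B1),

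$$\Delta_n-\Delta=o_p(\eta).\tag{3.1}$$

### 3.2. The structural dimension and the directions

Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ be the eigenvalues of $\Delta_n$. The BIC estimator $\hat q$ of ZZ maximizes

$$G(k)=\frac n2\sum_{i>k}\{\log(1+\hat\lambda_i^2)-\hat\lambda_i^2\}-\frac{C_nk(2p-k+1)}2$$

over $0\le k\le p-1$, where $C_n/n\to0$ and $C_nh^2\to\infty$. This range presupposes $q<p$, which we assume whenever the BIC is used. If $q$ is known, put $\hat q=q$.

Let $\hat\beta$ consist of $\hat q$ leading orthonormal eigenvectors of $\Delta_n$. Let $\mathcal B$ be the set of $p\times q$ matrices whose columns form an orthonormal basis of the CMS.

**Theorem 2.** *Under* (A1)–(A3) *and* (B1), *$P(\hat q=q)\to1$, and $\hat\beta=\hat B+o_p(\eta)$ for a random $\hat B\in\mathcal B$.*

## 4. Estimation of the CVS

The remaining steps of the procedure are

$$\hat\phi(x)=\frac{\sum_kY_kK_l\{\hat\beta^T(X_k-x)/\ell\}}{\sum_kK_l\{\hat\beta^T(X_k-x)/\ell\}},\qquad
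\hat e_i=Y_i-\hat\phi(X_i),\qquad \Delta_{en}=M(\hat e_1^2,\ldots,\hat e_n^2).$$

For $B\in\mathcal B$, the population denominator and the bias of this smoother are

$$\kappa_B(x)=EK_l\{B^T(X-x)/\ell\},\qquad
m_B(x)=\frac{E[K_l\{B^T(X-x)/\ell\}\{\phi(X)-\phi(x)\}]}{\kappa_B(x)}.$$

**Theorem 3.** *Assume* (A1)–(A4), (B1) *and* (B2). *With probability tending to one,*

$$\hat e_i^2=\sigma^2(X_i)+\xi_i+\{m_{\hat B}(X_i)+u_i\}^2+\tau_i,\qquad i=1,\ldots,n,$$

*where $\xi$ is a noise vector and $\sum_i(u_i^2+|\tau_i|)=O_p(h^{-2}+\ell^{-q}\log n)$.*

Theorems 1 and 3 together give the corrected Theorem 6 of ZZ.

**Theorem 4.** *Under* (A1)–(A4) *and* (B1)–(B4),

$$\sqrt n\,h\,(\Delta_{en}-\Delta_e)\to0\quad\text{in probability}.$$

*That is,* (1.1) *holds with $H_{OPG}=0$.*

By Weyl's inequality, the eigenvalues of $\Delta_{en}$ also have error $o_p(\eta)$. Being degenerate, the limit does not supply standard errors.

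## 5. Illustrative Examples

Let $X=(X^{(1)},X^{(2)})^T$ be uniform on $[0,1]^2$, and let

$$Y=X^{(1)}+\{1+g(X^{(2)})\}^{1/2}\varepsilon,$$

where $\varepsilon\sim N(0,1)$ is independent of $X$. Standardizing $X$ would change only constants. Take $K_l(t)=\frac{15}{16}(1-t^2)_+^2$, and let $K_w$ be the product of two such kernels.

Here $\mathcal B=\{\pm(1,0)^T\}$. For $\ell\le1/2$ we have $\kappa_B\ge\ell/2$, and $m_B$ equals

$$m(x)=\ell\,\nu\Big(\frac{x_1}\ell\Big)-\ell\,\nu\Big(\frac{1-x_1}\ell\Big),\qquad
\nu(t)=\frac{\int_{-t}^\infty vK_l(v)\,dv}{\int_{-t}^\infty K_l(v)\,dv}.$$

The function $\nu$ is $C^2$ on $[0,\infty)$, positive at 0, and zero on $[1,\infty)$. Thus $Em^2(X)=c\ell^3$, and (B4) says that $n\ell^6\to0$. All three examples satisfy (B1), (B2) and ZZ's C1–C10, with their smoothness index $d=2$.

**Example 1 (the conditions are compatible).** Take $g(t)=t$, $r=3$, $h=n^{-1/7}$ and $\ell=n^{-0.17}$. Then (B3) and (B4) hold as well, and Theorem 4 applies.

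**Example 2 ((B4) cannot be dropped).** Change $\ell$ in Example 1 to $1/\log n$. By Theorem 3 and the Cauchy–Schwarz inequality, $\hat e^2=(\sigma^2+m^2)+\xi+\rho$ with $n^{-1}\sum|\rho_i|=O_p(\eta)$. The second derivatives of $m^2$ are bounded uniformly in $n$, so Lemma 1(a) and (b) give

$$\|D\hat e^2-\nabla(\sigma^2+m^2)\|_n=O_p(h+n^{-1/2}h^{-2}+\eta h^{-2})=O_p(n^{-1/14}).$$

Therefore

$$(\Delta_{en})_{11}=2\ell^3\int_0^1\{(\nu^2)'\}^2+O_p(n^{-1/14}).$$

The integral is positive and $(\Delta_e)_{11}=0$. Hence $\sqrt nh(\Delta_{en}-\Delta_e)_{11}\to\infty$ in probability.

**Example 3 ((B3) cannot be dropped).** Take $r=20$, $h=n^{-1/40}$ and $\ell=n^{-1/5}$. Then (B4) holds and $\eta=h^{19}$. Fix a nonzero smooth $\chi\ge0$ supported in $(0,1)$. With $h_k=n_k^{-1/40}$, put

$$g_k(t)=h_k^6\,\chi\{(t-2^{-k})/h_k^2\},\qquad g=\sum_{k\ge1}g_k,\qquad \bar g_k=\sum_{j<k}g_j .$$

Choose the integers $n_k$ recursively so that $h_k\le h_{k-1}/4$, with $h_0=1$, and $\sup|\bar g_k^{(21)}|\le1/h_k$. The $g_k$ have disjoint supports, and $g$ is $C^2$. We regard these as functions of $x_2$.

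Let $n=n_k$. Theorem 3 and Lemma 1(b) give $\|D(\hat e^2-\sigma^2)\|_n=O_p(h^{18})$. By Lemma 1(a), $D(1+\bar g_k)$ is uniformly within $O(h^{19})$ of $\nabla\bar g_k$. Since $\int(g-\bar g_k)=O(h^8)$, Lemma 1(b) gives $\|D(g-\bar g_k)\|_n=O_p(h^6)$.

The supports of $\bar g_k$ and $g-\bar g_k$ are at least $2^{-k-1}$ apart, while $h\le4^{-k}$. So for large $k$, the vectors $\nabla\bar g_k$ and $D(g-\bar g_k)$ are never both nonzero at the same $X_j$. It follows that

$$\operatorname{tr}\Delta_{en}=\int(\bar g_k')^2+O_p(h^{12}),\qquad
\operatorname{tr}\Delta_e\ge\int(\bar g_k')^2+h^{10}\int(\chi')^2 .$$

Hence $\sqrt nh\operatorname{tr}(\Delta_e-\Delta_{en})\to\infty$ in probability along $n_k$.

## Appendix: Conditions and Proofs

### A.1. Conditions

The first four conditions are what we retain from the model of ZZ and from C1–C10.

**(A1)** $K_w$ is a continuous density with bounded support. On $\mathcal T$, $c\le f\le C$. Also $\sqrt nh^{p+1}\to\infty$ and $\sqrt nh^{r+1}\to0$.

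**(A2)** $\phi$ is $(r+1)$-smooth and $\sigma^2$ is bounded.

**(A3)** $\phi(x)$ is a Lipschitz function of $\beta^Tx$, where $\beta\in\mathcal B$ and $q\ge1$. The column space of $\Delta$ is the CMS.

**(A4)** $E(e^4|X)$ is bounded. $K_l$ is Lipschitz with bounded support, scaled to lie in the unit ball. Also $\ell=O(1)$, $\sqrt nh\ell\to\infty$ and $\sqrt n\ell^q/\log n\to\infty$.

We read ZZ's differentiability on $\mathcal T$ as that of an extension, their C5 as describing a Lipschitz kernel with bounded support, and their bandwidths as bounded. The rates in (A4) are weaker than C6, which says $\sqrt nh\ell^{q+1}\to\infty$, because $h\log n\to0$.

The next four conditions are added. Write $\pi(x)=P\{|\beta^T(X-x)|\le2\ell\}$.

**(B1)** $K_w(0)>0$ and $\mathcal T$ is compact. Each ball of radius $t\le1$ centered in $\mathcal T$ meets $\mathcal T$ in volume at least $ct^p$.

**(B2)** $|\kappa_B(x)|\ge c\,\pi(x)$ for all $x\in\mathcal T$ and $B\in\mathcal B$, and $n\inf_{\mathcal T}\pi/\log n\to\infty$.

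**(B3)** $\sigma^2$ is $s$-smooth for some $2\le s\le r+1$ with $\sqrt nh^s\to0$.

**(B4)** $\sqrt n\,E\sup_{B\in\mathcal B}m_B^2(X)\to0$.

Every convex body is allowed in (B1). Since $c|\kappa_B|\le\pi\le C\ell^q$, (B2) follows from the usual requirement that $\ell^{-q}\kappa_B$ stay away from zero, but it also lets the density of $\beta^TX$ vanish at the boundary. Condition (B3) follows from C8 and C10 when $d\ge r+1$. Condition (B4) asks for a root mean squared bias of order $o(n^{-1/4})$. It includes boundary bias, and so is a real restriction on $\ell$.

### A.2. Proof of Lemma 1

Partition $\mathbb R^p$ into cubes $Q$ of volume $h^{p+1}$. Let $P$ be the law of $X$ and $P_n$ its empirical version. Since $E\sum_Q(P_nQ-PQ)^2\le1/n$, (A1) gives

$$\max_Q|P_nQ-PQ|=O_p(n^{-1/2})=o_p(h^{p+1}).$$

The cubes have side $o(h)$, and a ball of radius $Ch$ meets $O(1/h)$ of them. So, with probability tending to one, every such ball contains $O(nh^p)$ observations. For continuous $F$ with bounded support, replacing $F\{(\cdot-x)/h\}$ by a constant on each cube gives

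$$\sup_x\Big|\frac1{nh^p}\sum_iF\Big(\frac{X_i-x}h\Big)-\int F(u)f(x+hu)\,du\Big|=o_p(1).\tag{A.1}$$

By (B1), for each $x\in\mathcal T$ we have $K_w(u)f(x+hu)\ge c$ on a subset of the unit ball of volume at least $c$. The volume of $\{|u|\le1:|v^Tz(u)|\le t\}$ tends to zero with $t$, uniformly over unit vectors $v$. This follows by compactness, because a nonzero polynomial vanishes only on a null set. Thus (A.1) gives $\hat S(x)\ge cI$ throughout $\mathcal T$, with probability tending to one.

Let $\mathcal E$ be the event on which this bound and the bound on the counts hold. On $\mathcal E$,

$$|w_{ji}|\le\frac C{nh^{p+1}},\qquad \sum_i|w_{ji}|\le\frac Ch,\qquad\sum_j|w_{ji}|\le\frac Ch.\tag{A.2}$$

(a) Least squares reproduces the Taylor polynomial of $g$ at $X_j$. The Taylor remainder is at most $CLh^s$ wherever $w_{ji}\ne0$. Now apply (A.2).

(b) By (A.2), each row sum and column sum of $|w_{ji}|^2$ is at most $C/(nh^{p+2})$. The row sums and Definition 3.1 give the first bound. The column sums and the triangle inequality give the second.

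(c) Boundedness follows from (A.2). Almost surely, $X_1$ is a Lebesgue point of $f$ with $f(X_1)>0$. Hence (A.1) gives $\hat S(x)=f(X_1)S+o_p(1)$, uniformly for $|x-X_1|\le Ch$. Now use the continuity of $\nabla g$, and (A.1) with $F(u)=(zK_w)(-u)$, to obtain

$$a_1=v_1\{f(X_1)S\}^{-1}f(X_1)\Big(\int zK_w\Big)\nabla g(X_1)^T+o_p(1).$$

The leading term is zero by (2.1). By exchangeability and bounded convergence, $E(1_{\mathcal E}\|a\|_n^2)=E(1_{\mathcal E}|a_1|^2)\to0$. ∎

### A.3. Proof of Theorem 1

Put $\zeta=D(\xi+\rho)$. Lemma 1 gives

$$\|Dg-\nabla g\|_n=O_p(h^{s-1})=o_p(\eta),\qquad \|\zeta\|_n^2=O_p\{(nh^{p+2})^{-1}\}=o_p(\eta).$$

Expanding the outer product,

$$M(y)=\frac1n\sum_j\nabla g(X_j)\nabla g(X_j)^T+A+A^T+o_p(\eta),$$

where

$$A=\frac1n\sum_j\zeta_j\nabla g(X_j)^T=\frac1{nh}\sum_ia_i\xi_i+\frac1{nh}\sum_ia_i\rho_i .$$

The sample average is within $O_p(n^{-1/2})=o_p(\eta)$ of its mean. By Lemma 1(c), the first part of $A$ has conditional second moment at most $C\eta^2\|a\|_n^2=o_p(\eta^2)$. The second part is at most $C(nh)^{-1}\sum|\rho_i|=o_p(\eta)$. ∎

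### A.4. Proof of Theorem 2

Both steps are standard; compare Zhu, Miao and Peng (2006) and Davis and Kahan (1970). We have

$$G(k)-G(k-1)=\frac n2\{\hat\lambda_k^2-\log(1+\hat\lambda_k^2)\}-C_n(p-k+1).$$

Apply (3.1) and Weyl's inequality. For $k\le q$, $\hat\lambda_k$ has a positive limit. For $k>q$, $n\hat\lambda_k^2=o_p(h^{-2})=o_p(C_n)$. So, with probability tending to one, $G$ increases up to $q$ and then decreases.

On that event, write $\Delta_n\hat\beta=\hat\beta\hat\Lambda$, where $\hat\Lambda^{-1}=O_p(1)$. Since $(I-\beta\beta^T)\Delta=0$,

$$(I-\beta\beta^T)\hat\beta=(I-\beta\beta^T)(\Delta_n-\Delta)\hat\beta\hat\Lambda^{-1}=o_p(\eta).$$

The singular values of $\beta^T\hat\beta$ are therefore $1+o_p(\eta)$. Take $\hat B=\beta\hat O$, where $\hat O$ is the orthogonal polar factor of $\beta^T\hat\beta$. ∎

### A.5. Proof of Theorem 3

The dependence of $\hat\beta$ on the errors is handled by one inequality. For a function on a set $\Theta$, let $\|\cdot\|_*$ be its supremum norm plus its Lipschitz constant.

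**Lemma 2.** *Let $\Theta$ be a compact subset of a fixed ball in $\mathbb R^N$. Let $e_1,\ldots,e_n$ be independent and centered, with variances at most $V$. Let $I$ range over the subsets of $\{1,\ldots,n\}$ of size one or two, and put $e_I=\prod_{i\in I}e_i$. Then, for nonrandom functions $c_I$,*

$$E\sup_{\theta\in\Theta}\Big|\sum_Ic_I(\theta)e_I\Big|^2\le C\sum_I\|c_I\|_*^2,$$

*where $C$ depends only on $N$, $V$ and the ball.*

*Proof.* Put $t=N+2$. We use two classical facts.

- Morrey's inequality (Evans (2010, Section 5.6)): $\sup|Z|^t\le C\int(|Z|^t+|\nabla Z|^t)$ for Lipschitz $Z$ on the ball.
- Bonami's inequality (O'Donnell (2014, Theorem 9.21)): $\|W\|_{L^t}\le(t-1)\|W\|_{L^2}$ for a polynomial $W$ of degree at most two in independent uniform signs.

Extend each $c_I$ to the ball without increasing $\|c_I\|_*$, by McShane's extension followed by truncation. Let $e'$ be an independent copy of $e$, and put $d_i=e_i-e_i'$. Then $E(d_I|e)=e_I$. By Jensen's inequality and the symmetry of the $d_i$, it suffices to bound $Z(\theta)=\sum_Ic_I(\theta)d_I\epsilon_I$, where the $\epsilon_i$ are independent signs.

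Condition on $d$. For almost every $\theta$, Bonami's inequality bounds the $L^t$ norms of $Z(\theta)$ and of its partial derivatives by $C(\sum_I\|c_I\|_*^2d_I^2)^{1/2}$. Morrey's inequality then gives

$$E(\sup Z^2\,|\,d)\le\{E(\sup|Z|^t\,|\,d)\}^{2/t}\le C\sum_I\|c_I\|_*^2d_I^2 .$$

Take expectations. ∎

*Step 1: the kernel weights.* Write $\pi_i=\pi(X_i)$, and write $k\sim i$ if $|\beta^T(X_k-X_i)|\le2\ell$. Partition $\beta^T\mathcal T$ into $O(\ell^{-q})$ cells of diameter at most $2\ell$. On each cell, $\pi$ is at least the probability of that cell. Thus

$$E\sum_i(n\pi_i)^{-1}=E\{1/\pi(X)\}\le C\ell^{-q}.\tag{A.3}$$

Let $\Theta$ consist of the pairs $\theta=(B,\Gamma)$ with $B\in\mathcal B$ and $\Gamma$ a $p\times q$ matrix with $|\Gamma|\le\gamma$. The constant $\gamma\le1/\operatorname{diam}\mathcal T$ is chosen below. Put

$$K_{ik}(\theta)=K_l\{(B/\ell+\Gamma)^T(X_k-X_i)\}.$$

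Since $B^T=(B^T\beta)\beta^T$ with $B^T\beta$ orthogonal, we have $\|K_{ik}\|_*\le C\,1\{k\sim i\}$. Consider the three sums

$$\sum_k1\{k\sim i\},\qquad\sum_kK_{ik}(B,0),\qquad \ell^{-1}\sum_kK_{ik}(B,0)\{\phi(X_k)-\phi(X_i)\},$$

and their respective targets $n\pi_i$, $n\kappa_B(X_i)$ and $n\ell^{-1}\kappa_B(X_i)m_B(X_i)$.

Given $X_i$, the terms with $k\ne i$ are i.i.d. and bounded by $C\,1\{k\sim i\}$. By (B2) and Bernstein's inequality, for large fixed $R$, each sum misses its target by more than $R(n\pi_i\log n)^{1/2}$ with probability at most $2n^{-cR}$. Take a union bound over $i$ and over an $n^{-1}$-net of $\mathcal B$ with $O(n^{pq})$ points. The sums and targets are $Cn$-Lipschitz in $B$. So, on an $\mathcal X$-measurable event $\mathcal E'$ whose probability tends to one, all the deviations are at most $C(n\pi_i\log n)^{1/2}=o(n\pi_i)$, uniformly in $i$ and $B$.

On $\mathcal E'$, moving from $(B,0)$ to $(B,\Gamma)$ changes the second sum by at most $C\gamma n\pi_i$. For small $\gamma$ and large $n$, (B2) therefore gives $|\sum_kK_{ik}(\theta)|\ge cn\pi_i$ on all of $\Theta$. Define

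$$L_{ik}=\frac{K_{ik}}{\sum_jK_{ij}},\qquad b_i=\sum_kL_{ik}\{\phi(X_k)-\phi(X_i)\}.$$

Taking quotients, and using $|m_B|\le C\ell$, we obtain on $\mathcal E'$

$$\|L_{ik}\|_*\le\frac{C\,1\{k\sim i\}}{n\pi_i},\qquad \sum_k\|L_{ik}\|_*^2\le\frac C{n\pi_i},\qquad\|b_i\|_*\le C\ell,\tag{A.4}$$

$$|b_i(B,\Gamma)-m_B(X_i)|\le C\ell|\Gamma|+C\ell\Big(\frac{\log n}{n\pi_i}\Big)^{1/2}.\tag{A.5}$$

*Step 2: expanding the square.* Put $\hat\Gamma=(\hat\beta-\hat B)/\ell$ and $\hat\theta=(\hat B,\hat\Gamma)$. By Theorem 2, $\ell|\hat\Gamma|=o_p(\eta)$, and $\eta/\ell\to0$ by (A4). So, with probability tending to one, $\mathcal E'$ holds, $\hat q=q$ and $\hat\theta\in\Theta$. Off this event, set $\xi=u=\tau=0$. On it,

$$\hat e_i=e_i-b_i(\hat\theta)-\sum_kL_{ik}(\hat\theta)e_k .$$

Squaring gives the identity of Theorem 3, with

$$\begin{aligned}
\xi_i&=e_i^2-\sigma^2(X_i)-2e_i\Big\{b_i(\hat\theta)+\sum_{k\ne i}L_{ik}(\hat\theta)e_k\Big\},\\
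u_i&=b_i(\hat\theta)-m_{\hat B}(X_i)+\sum_kL_{ik}(\hat\theta)e_k,\\
\tau_i&=-2L_{ii}(\hat\theta)e_i^2 .
\end{aligned}$$

Condition on a design in $\mathcal E'$. The variables $e_i^2-\sigma^2(X_i)$ are independent and centered, with bounded variances. Bound the rest of $\sum_ic_i\xi_i$ by its supremum over $\Theta$, and apply Lemma 2 with $c_{\{i\}}=c_ib_i$ and $c_{\{i,k\}}=c_iL_{ik}+c_kL_{ki}$. By (A.4),

$$E\Big[\Big(\sum_ic_i\xi_i\Big)^2\,\Big|\,\mathcal X\Big]\le C\sum_ic_i^2\Big(1+\ell^2+\frac1{n\pi_i}\Big)\le C\sum_ic_i^2 .$$

Thus $\xi$ is a noise vector.

Lemma 2 and (A.4) also give $E\{\sup_\theta|\sum_kL_{ik}(\theta)e_k|^2\,|\,\mathcal X\}\le C/(n\pi_i)$. Likewise, (A.4) gives $E(|\tau_i|\,|\,\mathcal X)\le C/(n\pi_i)$. Summing over $i$ and using (A.3) and (A.5),

$$\sum_i(u_i^2+|\tau_i|)=O_p(n\eta^2+\ell^{-q}\log n).$$

Finally, $n\eta^2=h^{-2}$. ∎

### A.6. Proof of Theorem 4

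In Theorem 3, put $\rho_i=\{m_{\hat B}(X_i)+u_i\}^2+\tau_i$. Then

$$\sum_i|\rho_i|\le2\sum_i\sup_Bm_B^2(X_i)+O_p(h^{-2})+O_p(\ell^{-q}\log n).$$

The three terms are $o_p(\sqrt n)$ by (B4), (A1) and (A4), respectively. By (B3), Theorem 1 applies with $g=\sigma^2$ and $y_i=\hat e_i^2$. ∎
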